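\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{E_\mathrm{b}}
\newcommand{\dv}{d_\mathrm{v}}
\newcommand{\dc}{d_\mathrm{c}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remk}{Remark}

\begin{document}

\title{A Short Proof of Mean {LLR} Growth in the Gaussian Approximation to {LDPC} Density Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns low-density parity-check (LDPC) codes with constant variable degree $\dv\ge3$ on the additive white Gaussian noise channel, analyzed by the Gaussian approximation to density evolution.
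Butler and Siegel proved that in this model, at high enough signal-to-noise ratio (SNR), the mean check-node log-likelihood ratio (LLR) at iteration $l$ is eventually at least a positive constant times $(\dv-1)^l$.

We give a short, self-contained proof, which uses only the completion of a square and Bernoulli's inequality.
Under their SNR condition, it shows that the mean grows by more than the factor $\dv-1$ at every iteration, beginning with the first.
It also shows that, at any SNR above the decoding threshold of the model, the mean divided by $(\dv-1)^l$ has a finite positive limit.
The check degrees may be irregular.
\end{abstract}

\begin{IEEEkeywords}
LDPC code, sum-product algorithm (SPA), density evolution, Gaussian approximation, error floor, trapping set.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{allager's} low-density parity-check (LDPC) codes \cite{Gal} often show an \emph{error floor} under iterative decoding: beyond some signal-to-noise ratio (SNR), the error rate falls only slowly.
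The usual cause is a collection of small subgraphs of the Tanner graph, which Richardson named \emph{trapping sets} (TSs) \cite{Rich}.

Sun \cite{Sun} described the decoding of a TS as a race between two kinds of log-likelihood ratios (LLRs).
The incorrect LLRs inside the TS follow a linear system, while the correct LLRs arriving from outside follow density evolution (DE).
Schlegel and Zhang \cite{SZ} and Butler and Siegel \cite{BSfloor} refined this model.
For variable degree $\dv\ge3$ and an elementary TS that is not a codeword, the linear system has spectral radius $r<\dv-1$.
One therefore asks whether the outside LLRs grow like $(\dv-1)^l$ with the iteration number $l$.

Butler and Siegel \cite[Th.~3]{BS} proved that their mean does so, within the Gaussian approximation to DE and under an explicit condition on the SNR.
Their proof imports from Chung, Richardson, and Urbanke \cite{CRU} a two-sided estimate of the function $\phi$ that governs the recursion.
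It waits until the LLRs are large, linearizes the check-node update, and then solves a transcendental inequality with the help of two further lemmas.

Two other lines of work are close to ours.
The first concerns the large-LLR limit of the Gaussian approximation, in which a check node of degree $\dc$ lowers the mean by $4\ln(\dc-1)$.
This constant appears in the stability analysis of \cite{CRU}.
For $\dc=3$, the same limit is used in the construction of polar codes \cite{OMP}, and further terms of the expansion are given in \cite[Prop.~2]{Polar}.
These results rest on asymptotic estimates of $\phi$.
The second concerns exact DE, in which a check node multiplies the Bhattacharyya parameter by at most $\dc-1$.
Lentmaier \emph{et al.} \cite{Lent} used this to prove doubly exponential decay of the error probability; see also \cite[Sec.~V]{KRI}.
That bound does not transfer directly, because the Gaussian approximation replaces the check-node output density by one that need not have the same Bhattacharyya parameter.

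Here we observe that no estimate of $\phi$ is needed.
It is enough to know that $\ee^{x/4}\phi(x)$ is nonincreasing, which can be read off from the defining integral.
Together with the linearization step, which we keep from \cite{BS}, this shows that a check node lowers the mean by \emph{at most} $4\ln(\dc-1)$, whatever the size of the LLRs.
The theorem follows at once, with no error terms and no waiting period.

\section{Preliminaries}

\begin{ass}
The code is binary and has rate $R>0$.
Every variable node has degree $\dv\ge3$, and every check node has degree at least two.
\end{ass}

\begin{ass}
Antipodal symbols are sent over the additive white Gaussian noise channel, so the channel LLR has mean $m_\lambda=4R\Eb/N_0>0$.
\end{ass}

\begin{ass}
As in \cite{BS}, the sum-product decoder does not saturate, and it is modeled by the consistent Gaussian approximation to DE \cite{CRU}.
\end{ass}

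The last assumption specifies a scalar recursion.
Let $\phi(0)=1$ and, for $x>0$, let
\begin{equation}\label{phi}
\phi(x)\triangleq\frac{1}{\sqrt{4\pi x}}\int_{\R}\Bigl(1-\tanh\frac u2\Bigr)\ee^{-\frac{(u-x)^2}{4x}}\,du .
\end{equation}
Lemma~\ref{Lphi} will confirm that $\phi$ is a decreasing bijection from $[0,\infty)$ onto $(0,1]$.
A check node with $k$ inputs of mean $x$ has output mean
\begin{equation*}
f_k(x)\triangleq\phi^{-1}\bigl(1-[1-\phi(x)]^k\bigr).
\end{equation*}
We write $m_l$ for the check-node output mean at iteration $l$, which is called $m^{(l)}_{\lambda(\mathrm{ex})}$ in \cite{BS}.
For a $(\dv,\dc)$-regular code,
\begin{equation}\label{DE}
m_0=0,\qquad m_l=f_{\dc-1}\bigl(m_\lambda+(\dv-1)m_{l-1}\bigr).
\end{equation}
The SNR is \emph{above the decoding threshold} if $m_l\to\infty$.
Following \cite{BS}, we say that $m_l$ \emph{dominates} $(\dv-1)^l$ if $m_l>C(\dv-1)^l$ for some $C>0$ and all large $l$.

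\section{Analysis of the Unsaturated DE Recursion}

We first take the exponential factor out of $\phi$.
This is a standard manipulation of symmetric LLR densities, and we claim no novelty for the resulting identity.

\begin{lem}\label{Lphi}
Let $Z$ be a standard normal random variable. For all $x\ge0$,
\begin{equation*}
\phi(x)=\ee^{-x/4}h(x),\quad\text{where } h(x)\triangleq\E\bigl[\sech\bigl(Z\sqrt{x/2}\bigr)\bigr].
\end{equation*}
The function $h$ is positive, continuous, and nonincreasing.
In particular, $\phi$ decreases strictly and continuously from $1$ toward $0$.
\end{lem}
\begin{IEEEproof}
The case $x=0$ is clear.
For $x>0$, insert $1-\tanh(u/2)=\ee^{-u/2}\sech(u/2)$ in \eqref{phi}.
Since $\frac u2+\frac{(u-x)^2}{4x}=\frac x4+\frac{u^2}{4x}$, we obtain
\begin{equation}\label{sech}
\phi(x)=\frac{\ee^{-x/4}}{\sqrt{4\pi x}}\int_{\R}\sech\Bigl(\frac u2\Bigr)\ee^{-\frac{u^2}{4x}}\,du ,
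\end{equation}
and the substitution $u=z\sqrt{2x}$ gives the identity.
The properties of $h$ hold because $\sech t$ is positive, bounded, continuous, and decreasing in $|t|$.
\end{IEEEproof}

\begin{lem}\label{Lcheck}
For all $x\ge0$ and all integers $k\ge1$,
\begin{equation*}
x-4\ln k\le f_k(x)\le x .
\end{equation*}
The lower bound is strict if $k\ge2$.
\end{lem}
\begin{IEEEproof}
Let $y=f_k(x)$.
Then $\phi(y)=1-[1-\phi(x)]^k\ge\phi(x)$, so $y\le x$ and hence $h(y)\ge h(x)$.
Therefore
\begin{equation}\label{key}
\ee^{(x-y)/4}\le\frac{\phi(y)}{\phi(x)}=\frac{1-[1-\phi(x)]^k}{\phi(x)}\le k .
\end{equation}
The last step is Bernoulli's inequality, which is strict for $k\ge2$ because $0<\phi(x)\le1$.
Now take logarithms.
\end{IEEEproof}

\begin{thm}\label{Tmain}
Consider the recursion \eqref{DE} for a $(\dv,\dc)$-regular LDPC code with $\dv\ge3$. If
\begin{equation}\label{snr}
R\frac{\Eb}{N_0}\ge\ln(\dc-1),
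\end{equation}
then $m_l>(\dv-1)m_{l-1}$ for every $l\ge1$.
Consequently $m_l\ge m_1(\dv-1)^{l-1}$ with $m_1>0$, and $m_l$ dominates $(\dv-1)^l$.
\end{thm}
\begin{IEEEproof}
Let $\gamma\triangleq m_\lambda-4\ln(\dc-1)$.
At any SNR, Lemma~\ref{Lcheck} applied to \eqref{DE} gives
\begin{equation}\label{step}
\gamma\le m_l-(\dv-1)m_{l-1}\le m_\lambda .
\end{equation}
Condition \eqref{snr} says that $\gamma\ge0$.
The left inequality is strict unless $\dc=2$, and in that case $\gamma=m_\lambda>0$.
So the middle expression is positive for every $l\ge1$.
\end{IEEEproof}

This proves \cite[Th.~3]{BS}, including the quantitative form reached in its proof.
There, $m_l>(\dv-1)m_{l-1}$ is obtained for large $l$, assuming that the SNR is above the decoding threshold and that $R\Eb/N_0>\ln((\dc-1)/\delta)$ with $\delta=1-3/m_l\in(0,1)$.
The latter condition implies \eqref{snr}.
The rest of this section draws further consequences and is not needed for the theorem.

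\begin{remk}\label{Rsharp}
Condition \eqref{snr} cannot be weakened if growth by the factor $\dv-1$ is required at each step.
By \eqref{sech}, $\sqrt{x}\,h(x)$ is nondecreasing.
So for $x>4\ln k$, the ratio $\phi(y)/\phi(x)$ in \eqref{key} is at most $\ee^{(x-y)/4}\sqrt{x/y}$.
As $x\to\infty$, this ratio tends to $k$ because $\phi(x)\to0$, and $x/y\to1$ by Lemma~\ref{Lcheck}.
With \eqref{key}, this recovers the known limit $x-f_k(x)\to4\ln k$.
Above the decoding threshold it follows that $m_l-(\dv-1)m_{l-1}\to\gamma$, which is negative when \eqref{snr} fails.
\end{remk}

\begin{exmp}
For a $(3,6)$-regular code with $R=1/2$, condition \eqref{snr} reads $\Eb/N_0\ge2\ln5$, or about $5.077$~dB.
This is the value found in \cite{BS} by approximating $\delta$ by $1$.
At or above this SNR, $m_l>2m_{l-1}$ from the first iteration on.
\end{exmp}

Domination itself does not require \eqref{snr}.
The next result contains \cite[Cor.~4]{BS}, which treats the growth rates $r<\dv-1$.

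\begin{cor}\label{Cthr}
Consider the recursion \eqref{DE} with $\dv\ge3$, at any SNR above the decoding threshold.
Then $m_l/(\dv-1)^l$ converges to a finite positive limit.
Moreover, for $0\le r<\dv-1$, we have $m_l>r\,m_{l-1}$ whenever
\begin{equation}\label{rcond}
m_{l-1}>\frac{-\gamma}{\dv-1-r},
\end{equation}
and hence for all large $l$.
\end{cor}
\begin{IEEEproof}
Let $d=\dv-1\ge2$ and $\mu=-\gamma/(d-1)$.
The left inequality of \eqref{step} can be written as $m_l-\mu\ge d\,(m_{l-1}-\mu)$.
Thus $(m_l-\mu)/d^l$ is nondecreasing, and it is eventually positive because $m_l\to\infty$.
It is bounded above, since the right inequality of \eqref{step} gives $m_l\le m_\lambda(d^l-1)/(d-1)$.
So it has a finite positive limit, which is also the limit of $m_l/d^l$.
Finally, \eqref{step} gives $m_l-r\,m_{l-1}\ge(d-r)m_{l-1}+\gamma$, which is positive under \eqref{rcond}.
\end{IEEEproof}

\begin{exmp}
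The $(12,4)$ TS of the $(3,6)$-regular Margulis code has $r\approx1.696$ \cite{BS}.
At $\Eb/N_0=2.8$~dB we have $\gamma\approx-2.627$, so for $r=1.696$ condition \eqref{rcond} holds once $m_{l-1}>8.65$.
The corresponding requirement in \cite{BS} is $m_{l-1}>9.3$.
The comparison does not always go this way: the intermediate estimate \cite[eq.~(9)]{BS} keeps terms of order $1/x$ and can be slightly tighter than Lemma~\ref{Lcheck} for large $x$.
By Remark~\ref{Rsharp}, such terms cannot improve \eqref{snr}.
\end{exmp}

Suppose now that a fraction $\rho_j$ of the edges meet check nodes of degree $j$, for $2\le j\le d_{\mathrm r}$.
The recursion of \cite{CRU,BS} becomes
\begin{equation}\label{DEi}
m_0=0,\qquad m_l=\sum_{j=2}^{d_{\mathrm r}}\rho_j\,f_{j-1}\bigl(m_\lambda+(\dv-1)m_{l-1}\bigr).
\end{equation}
The following statement contains \cite[Th.~5 and Cor.~6]{BS}.

\begin{thm}
Theorem~\ref{Tmain} and Corollary~\ref{Cthr} hold for the recursion \eqref{DEi} with $\dv\ge3$, once $\ln(\dc-1)$ is replaced by $\sum_j\rho_j\ln(j-1)$ in \eqref{snr} and in the definition of $\gamma$.
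\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{Lcheck} with $k=j-1$ and average with the weights $\rho_j$.
This gives \eqref{step} with the new $\gamma$.
The left inequality is strict unless $\rho_2=1$, and in that case $\gamma=m_\lambda>0$.
Apart from $m_0=0$, the two earlier proofs used nothing else about the recursion.
\end{IEEEproof}

\section{Conclusion}

In the Gaussian approximation to DE, a check node with $k$ inputs lowers the mean LLR by an amount between $0$ and $4\ln k$.
For variable-regular codes with $\dv\ge3$, this one fact gives the growth theorems of Butler and Siegel.
It also shows that the mean has exact order $(\dv-1)^l$ at every SNR above the decoding threshold of the model.

Like the theorems of \cite{BS}, ours concern only the mean predicted by this model.
They do not address the LLR variance on graphs with cycles, which \cite{BS} identifies as the remaining obstacle to predicting the error floor.

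\end{document}
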